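# The best constant in a derivative based bound for groups of variables with symmetric log-concave distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sobol' and Kucherenko proved that the total variance of a group $y$ of independent uniform variables is at most $(24/\pi^2)\tau_y$, where $\tau_y$ is their derivative based criterion. The best constant was left open. It is shown to be $C_*=2/\Lambda$, where $\Lambda$ is an explicitly specified eigenvalue and $1.901<C_*<1.914$. The same constant is valid for independent variables with arbitrary symmetric log-concave distributions, and the uniform distribution is the only one in this class that requires it. All models attaining equality are found. For the criterion that retains the cross terms, the best constant independent of the size of the group is $24/\pi^2$ for uniform variables and $2$ for normal variables.

*Keywords:* Global sensitivity analysis; Total sensitivity index; Derivative based criterion; Weighted Poincaré inequality; Log-concave distribution

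## 1. Introduction

A model with many inputs can often be simplified by fixing those that have little effect on the output. This step requires an upper bound for the influence of the whole discarded group. Such a bound is most useful when its constant is as small as possible and need not be recomputed for each input distribution.

Let $f(x_1,\dots,x_n)$ be a square integrable function of independent random variables, with variance $D>0$. The influence of a group $y$ is measured by the total index $S_y^{tot}=D_y^{tot}/D$.

Sobol' and Kucherenko [1] introduced a criterion $\tau_y$ that is computed from first derivatives and equals $D_y^{tot}$ when $f$ is linear in $y$. Their Theorems 2 and 3 state that

$$D_y^{tot}\le \frac{24}{\pi^2}\,\tau_y\quad\text{(uniform variables)},\qquad D_y^{tot}\le 2\tau_y\quad\text{(normal variables)}.\tag{1.1}$$

Both [1] and the survey [3] record that the best constant in the first inequality is unknown.

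Here both inequalities are replaced by $D_y^{tot}\le C_*\tau_y$ with $C_*<1.914$, whereas $24/\pi^2=2.43\ldots$. The constant is attained for uniform variables. The principal result is that it remains valid for all symmetric log-concave distributions, and for a somewhat larger symmetric class, which may be mixed freely within the group. Skewed distributions are not treated.

Section 2 recalls the facts needed about sensitivity indices, and Section 3 states the theorems. Sections 4 and 5 establish the one-factor inequality, first for uniform and then for general admissible variables. Section 6 gives a counterexample for merely unimodal distributions, and Section 7 a smaller constant for normal ones. Section 8 deals with the cross terms. Conclusions follow, and Appendix A contains the bounds for $\Lambda$.

Bounds for total indices through the mean squared derivative were obtained in [2] and developed by means of Poincaré inequalities in [4,5]. Weighted bounds were studied in [6,7], and recently for dependent groups in [8]. The closest work is that of Heredia, Joulin and Roustant [7, Section 2 and Proposition 4.1], where the best constant for a *fixed* distribution and weight is expressed as an inverse spectral gap. Section 4 is an application of that standard principle. The new step is the comparison of different distributions in Section 5.

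Quadratic weights for convex measures were studied by Bobkov and Ledoux [9], without the sharp constant sought here. For log-concave variables, Bobkov's bound $12\sigma^2$ for the Poincaré constant [10] gives $D_y^{tot}\le24\tau_y$. Merely inserting a better unweighted constant cannot give a factor below $4$ on our class, since the Laplace distribution has Poincaré constant $2\sigma^2$.

## 2. Global sensitivity indices

Write $x=(y,z)$, where $y=(x_i)_{i\in I}$ and $z$ contains the remaining variables.

### 2.1. Variances

The ANOVA decomposition [11] represents $f-Ef$ as a sum of orthogonal terms $f_A$ indexed by the nonempty sets $A\subset\{1,\dots,n\}$. With $D_A=Ef_A^2$,

$$D=\sum_AD_A,\qquad D_y^{tot}=\sum_{A\cap I\ne\emptyset}D_A .$$

For a single variable,

$$D_i^{tot}=E\,\mathrm{Var}\big(f\mid x_j,\ j\ne i\big).\tag{2.1}$$

### 2.2. Groups and individual variables

The term $D_A$ is counted $|A\cap I|$ times in $\sum_{i\in I}D_i^{tot}$. Hence, as in [1],

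$$D_y^{tot}\le\sum_{i\in I}D_i^{tot}.\tag{2.2}$$

Equality holds exactly when $f_A=0$ for every $A$ containing two or more indices from $I$.

## 3. Importance criterion $\tau_y$

For $i\in I$ let $x_i$ have mean $a_i$ and variance $\sigma_i^2\in(0,\infty)$. Put $\xi_i=(x_i-a_i)/\sigma_i$ and $W(t)=1+t^2$. We assume that $f$ is locally absolutely continuous in each such $x_i$, for almost all values of the other variables. If $x'$ is an independent copy of $x$, the criterion of [1, (3.1) and (8.1)] is

$$\tau_y=\sum_{i\in I}\tau_i,\qquad 
\tau_i=\frac12E\left[\Big(\frac{\partial f}{\partial x_i}\Big)^2(x_i'-x_i)^2\right]
=\frac12E\left[W(\xi_i)\Big(\frac{\partial f}{\partial \xi_i}\Big)^2\right].\tag{3.1}$$

In the unit hypercube the weight of $(\partial f/\partial x_i)^2$ is $(1-3x_i+3x_i^2)/6$.

Call $x_i$ *admissible* if $\xi_i$ is symmetric and $|\xi_i|$ has a density $\rho$ with the following properties.

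1°. For some $L\le\infty$, the density is positive and nonincreasing on $[0,L)$ and vanishes beyond $L$.

2°. The hazard rate $k=\rho/T$, where $T(t)=\int_t^\infty\rho$, is nondecreasing on $[0,L)$.

Every variable with a symmetric log-concave density is admissible, because then $1/k(t)=\int_0^\infty\rho(t+r)/\rho(t)\,dr$ is nonincreasing. Examples are the uniform, triangular, normal, symmetrically truncated normal, logistic and Laplace distributions.

Let $\Lambda$ be the smallest eigenvalue of the problem

$$(1+t^2)\,G''+\Lambda G=0,\qquad G(-\sqrt3)=G(\sqrt3)=0.\tag{3.2}$$

Its eigenfunction $G$ is even and can be taken positive in $(-\sqrt3,\sqrt3)$. Define

$$C_*=2/\Lambda,\qquad u_*=-G'/\Lambda .$$

Appendix A proves that

$$1.045\le\Lambda<1.052,\qquad\text{so that}\qquad 1.901<C_*<1.914.\tag{3.3}$$

A numerical evaluation, not used in the proofs, gives $C_*\approx1.909$.

**Theorem 1.** *If $x_1,\dots,x_n$ are independent and the variables in $y$ are admissible, then*

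$$D_y^{tot}\le C_*\tau_y,\qquad\text{that is,}\qquad S_y^{tot}\le C_*\,\frac{\tau_y}{D}.\tag{3.4}$$

**Theorem 2.** *Under the assumptions of Theorem 1, let $J\subset I$ index the uniformly distributed variables of the group. Equality holds in (3.4) if and only if, almost surely,*

$$f(x)=b(z)+\sum_{i\in J}c_i(z)\,u_*(\xi_i)\tag{3.5}$$

*with square integrable $b$ and $c_i$. Thus $C_*$ is the best constant whenever $J\neq\emptyset$, in particular for every group in the unit hypercube. If $J=\emptyset$, then (3.4) holds with a constant smaller than $C_*$ that depends only on the distributions of the variables in $y$.*

In [1], $\tau_y$ is obtained by deleting the cross terms from

$$\hat\tau_y=\frac12E\Big[\sum_{i\in I}\frac{\partial f}{\partial x_i}\,(x_i'-x_i)\Big]^2 .$$

One might expect $\hat\tau_y$ to admit a better constant than $\tau_y$. For large groups the opposite is true.

**Theorem 3.** *For independent variables, $D_y^{tot}\le(24/\pi^2)\hat\tau_y$ if those in $y$ are uniform, and $D_y^{tot}\le2\hat\tau_y$ if they are normal. Neither constant can be replaced by a smaller one valid for groups of all sizes.*

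Theorems 1 and 2 are proved at the end of Section 5, and Theorem 3 in Section 8.

## 4. Importance criterion $\tau_i$ for a uniform variable

In this section and the next, $v$ denotes a locally absolutely continuous function. We start with a classical Cauchy–Schwarz argument; see [7,12] for related forms.

**Assertion 1.** *Let $\rho$ be positive and continuous on $[0,L)$, and let $\lambda>0$. Suppose that $u\in C^1[0,L)$ satisfies $u(0)=0$, $u'>0$ and*

$$\lambda\int_t^Lu\rho\le W(t)\rho(t)u'(t),\qquad 0\le t<L.\tag{4.1}$$

*Then $\lambda\int_0^Lv^2\rho\le\int_0^LWv'^2\rho$ whenever $v(0)=0$. If the two sides are finite and equal, then $v$ is a multiple of $u$.*

**Proof.** The Cauchy–Schwarz inequality gives $v(t)^2\le u(t)\int_0^tv'^2/u'$. Multiply by $\lambda\rho(t)$, integrate, and change the order of integration:

$$\lambda\int_0^Lv^2\rho\le\int_0^L\frac{v'(r)^2}{u'(r)}\Big(\lambda\int_r^Lu\rho\Big)dr\le\int_0^LWv'^2\rho .$$

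Equality in the first step forces $v'/u'$ to be constant almost everywhere. □

**Assertion 2.** *If $b>0$ and $v(0)=0$, then*

$$\Lambda\int_0^bv^2\,dt\le\int_0^b\Big(t^2+\frac{b^2}3\Big)v'^2\,dt.\tag{4.2}$$

*For $b=\sqrt3$ the two sides are finite and equal exactly for the multiples of $u_*$.*

**Proof.** By scaling we may take $b=\sqrt3$. From (3.2), $u_*(0)=0$ and $Wu_*'=G>0$ on $[0,\sqrt3)$. Also $\Lambda\int_t^{\sqrt3}u_*=G(t)$. So Assertion 1 applies with constant $\rho$. Finally, integration by parts gives $\int_0^{\sqrt3}Wu_*'^2=\int_0^{\sqrt3}Gu_*'=\Lambda\int_0^{\sqrt3}u_*^2$. □

## 5. Importance criterion $\tau_i$ for an admissible variable

Let $X=|\xi_i|$, with $\rho$, $T$, $k$ and $L$ as in Section 3. Then $EX^2=1$. For $r<t<L$, properties 1° and 2° imply

$$0\le\log k(t)-\log k(r)\le\log T(r)-\log T(t).$$

Consequently $k$ and $\rho$ are locally Lipschitz on $[0,L)$.

We shall write $X$ as a mixture of uniform variables and apply (4.2) to each of them. The weight in (4.2) differs from $W$ by $b^2/3-1$, which has mean zero over the mixture. To control the resulting error term, we need information on the shape of a function that would violate the desired inequality. This is supplied by comparison with a fixed function $\psi$.

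### 5.1. A comparison function

Define

$$\gamma(t)=\begin{cases}1-t+t^2/2,&0\le t\le1,\\[2pt] 1/(1+2t),&t>1,\end{cases}
\qquad \phi(t)=\exp\int_0^t\gamma,\qquad \psi=\frac{\phi}{W},$$

and put $M(b)=b^{-1}\int_0^b\psi^2$. On $[0,1]$ we have $(1+t)\gamma=1-t^2(1-t)/2\le1$. Since also $\phi(1)=e^{2/3}$,

$$\phi(t)\le1+t\quad(0\le t\le1),\qquad \phi(t)^2=\frac{e^{4/3}}3(1+2t)\quad(t\ge1).\tag{5.1}$$

In particular, $\psi(t)\le2t^{-3/2}$ for $t\ge1$.

**Assertion 3.** *$M(\sqrt3)<1$, and $M(b)-M(\sqrt3)$ has the sign of $\sqrt3-b$ for every $b>0$.*

**Proof.** By (5.1),

$$\int_0^{\sqrt3}\psi^2\le\Big(\frac\pi4+\frac12\Big)+\frac{e^{4/3}}3\Big(\frac\pi{24}+\frac{\sqrt3}8\Big)<1.286+0.440<\sqrt3 .$$

The logarithmic derivative $\psi'/\psi=\gamma-2t/W$ decreases on $[0,1]$ from $1$ to $-1/2$ and is negative for $t>1$. Thus $\psi$ first increases from $\psi(0)=1$ and then decreases to $0$. It follows that $\psi^2-M(\sqrt3)$ changes sign exactly once, from positive to negative. Its integral over $[0,b]$ vanishes at $b=0$ and at $b=\sqrt3$. That integral is therefore positive for $0<b<\sqrt3$ and negative for $b>\sqrt3$. □

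### 5.2. The shape of the solution

For $1\le\lambda\le1.06$, let $u$ be the solution on $[0,L)$ of the linear problem

$$(W\rho u')'=-\lambda\rho u,\qquad u(0)=0,\quad u'(0)=1.\tag{5.2}$$

**Assertion 4.** *If $u'$ has a first zero $c<L$, then $u'/\psi$ is nonincreasing on $[0,c]$.*

**Proof.** On $[0,c)$ introduce

$$U=\frac{W\rho u'}{\lambda T}>0,\qquad \zeta=\frac uU\ge0,\qquad\beta=\frac{U'}U .$$

Equation (5.2) gives $U'=k(U-u)$ and $u'=\lambda U/(kW)$. Hence

$$\beta=k(1-\zeta),\qquad \zeta'=\frac{\lambda}{kW}-k\zeta(1-\zeta),\qquad\zeta(0)=0.\tag{5.3}$$

As $t\to c$ we have $U\to0$ and $u\to u(c)>0$, so $\beta\to-\infty$.

Since $u'/\psi=\lambda U/(k\phi)$ and $k$ is nondecreasing, it suffices to prove that $\beta(t_0)\le\gamma(t_0)$ for every $t_0\in[0,c)$. We use two Riccati comparisons, according to the value of $k(t_0)$.

*Case 1: $k(t_0)<1$.* We first show that $t_0<1$. Otherwise $k<1$ on $[0,1]$, so that $T(t)\ge e^{-t}$ there. For $1\le t\le2$, the monotonicity of $\rho$ gives

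$$T(t)\ge T(1)-\rho(1)(t-1)\ge e^{-1}(2-t).$$

This leads to the contradiction

$$1=EX^2=2\int_0^\infty tT(t)\,dt\ge2\Big(1-\frac2e\Big)+\frac4{3e}=2-\frac8{3e}>1 .$$

Now let $\omega(t)=t-t^2/2$. On $[0,1]$ we have $0\le\omega\le1/2$ and

$$\frac1W\le1-\frac{t^2}2\le\frac12+\Big(1-\frac t2\Big)^2 .$$

Therefore

$$\omega'+\omega(1-\omega)=1-t^2\Big[\frac12+\Big(1-\frac t2\Big)^2\Big]\le1-\frac{t^2}W=\frac1W .$$

On $[0,t_0]$ we have $k<1\le\lambda$. At each point of this interval where $\zeta<\omega$, equation (5.3) yields

$$\zeta'\ge \frac1W-\omega(1-\omega)\ge\omega' .$$

Since $\zeta(0)=\omega(0)$, it follows that $\zeta\ge\omega$ on $[0,t_0]$. Thus $\beta(t_0)\le1-\omega(t_0)=\gamma(t_0)$.

*Case 2: $k(t_0)\ge1$.* Put $P(t)=1+1.1t+0.9t^2$. For $t\ge1$ we have $P\ge1+2t$. On $[0,1]$ we have $P\ge1+t+t^2$, and

$$(1+t+t^2)\gamma=1+\tfrac12t^2(1-t+t^2)\ge1 .$$

So $1/P\le\gamma$ everywhere, and it is enough to show that $\beta(t_0)\le1/P(t_0)$.

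Direct expansion gives

$$W(P+P'-1)-1.06P^2=0.04+t\,(0.568-1.1906t+0.8012t^2)+0.0414t^4 .$$

The quadratic in parentheses has negative discriminant, so the right-hand side is positive for $t\ge0$. As $\lambda\le1.06$, division by $WP^2$ gives

$$\Big(\frac1P\Big)'<\frac1P\Big(1-\frac1P\Big)-\frac\lambda W.\tag{5.4}$$

On the other hand, at almost every point of $[t_0,c)$ where $\beta>0$, (5.3) implies

$$\beta'=k'(1-\zeta)-k\zeta'\ge\beta(k-\beta)-\frac\lambda W\ge\beta(1-\beta)-\frac\lambda W.\tag{5.5}$$

Suppose that $\beta(t_0)>1/P(t_0)$. Because $\beta\to-\infty$, there is a first point $t_1\in(t_0,c)$ at which $\beta=1/P$. By (5.4), (5.5) and continuity, the locally Lipschitz function $\beta-1/P$ has positive derivative almost everywhere near $t_1$. This is impossible, since it is positive on $[t_0,t_1)$ and vanishes at $t_1$. □

### 5.3. The one-factor inequality

Khinchine's representation [13, Section V.9] states that a variable with a nonincreasing density on $[0,\infty)$ has the distribution of $BV$, where $B>0$ and $V$ are independent and $V$ is uniform on $[0,1]$. We take $X=BV$. Then $EB^2=3$, and by Assertion 3

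$$\delta:=E\Big[\Big(1-\frac{B^2}3\Big)M(B)\Big]=E\Big[\Big(1-\frac{B^2}3\Big)\big(M(B)-M(\sqrt3)\big)\Big]\ge0 .$$

Moreover, $\delta=0$ only if $B=\sqrt3$ almost surely, that is, only if $x_i$ is uniform.

**Assertion 5.** *Let $\lambda=\min(\Lambda+\delta/25,\ 1.06)$. Then, whenever $v(0)=0$,*

$$\lambda\,Ev(X)^2\le E\big[W(X)v'(X)^2\big].\tag{5.6}$$

**Proof.** By (3.3), $1\le\lambda\le1.06$. Let $u$ solve (5.2). If $u'>0$ on $[0,L)$, then for $t<r<L$

$$\lambda\int_t^ru\rho=(W\rho u')(t)-(W\rho u')(r)\le(W\rho u')(t).$$

Letting $r\to L$ gives (4.1), and (5.6) follows from Assertion 1.

It remains to exclude the possibility that $u'$ has a first zero $c<L$. In that case put $h(t)=u(\min(t,c))$ for $t\ge0$. Integration by parts and $T(c)>0$ give

$$E\big[W(X)h'(X)^2\big]=\lambda\int_0^cu^2\rho<\lambda\,Eh(X)^2.\tag{5.7}$$

By Assertion 4, $h'/\psi$ is nonnegative and nonincreasing on $[0,\infty)$. Consequently the weighted mean

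$$\theta(b)=\int_0^bh'^2\Big/\int_0^b\psi^2$$

is nonincreasing. Writing $\theta_0=\theta(\sqrt3)$, we also have $h'(t)^2\le\theta_0\psi(t)^2$ for $t\ge\sqrt3$.

Conditionally on $B=b$, the variable $X$ is uniform on $[0,b]$. Inequality (4.2) therefore gives

$$\begin{aligned}
E\big[W(X)h'(X)^2-\Lambda h(X)^2\mid B=b\big]&\ge\Big(1-\frac{b^2}3\Big)\frac1b\int_0^bh'^2\\
&=\Big(1-\frac{b^2}3\Big)\theta(b)M(b)\ \ge\ \theta_0\Big(1-\frac{b^2}3\Big)M(b).
\end{aligned}$$

The last step holds because $1-b^2/3$ and $\theta(b)-\theta_0$ never have opposite signs. Averaging over $B$, we find

$$E\big[W(X)h'(X)^2\big]\ge\Lambda\,Eh(X)^2+\theta_0\delta.\tag{5.8}$$

Finally, the Cauchy–Schwarz inequality gives $h(\sqrt3)^2\le3\theta_0M(\sqrt3)\le3\theta_0$. Hence

$$0\le h\le\sqrt{\theta_0}\Big(\sqrt3+\int_{\sqrt3}^\infty2t^{-3/2}\,dt\Big)\le5\sqrt{\theta_0}.$$

So $\theta_0\ge Eh(X)^2/25$, and the right-hand side of (5.8) is at least $\lambda Eh(X)^2$. This contradicts (5.7). □

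**Proof of Theorem 1.** Let $\lambda_i\ge\Lambda$ be the number in Assertion 5 for the variable $x_i$. Apply (5.6) to $v(t)-v(0)$ and to $v(-t)-v(0)$, and average the results. By symmetry of $\xi_i$,

$$\mathrm{Var}\,v(\xi_i)\le E\big[v(\xi_i)-v(0)\big]^2\le\frac1{\lambda_i}E\big[W(\xi_i)v'(\xi_i)^2\big].\tag{5.9}$$

Use this for $f$ as a function of $\xi_i$, and average over the other variables. By (2.1) and (3.1), $D_i^{tot}\le(2/\lambda_i)\tau_i$. Then (2.2) gives

$$D_y^{tot}\le\sum_{i\in I}D_i^{tot}\le\sum_{i\in I}\frac2{\lambda_i}\tau_i\le C_*\tau_y.\qquad\square\tag{5.10}$$

**Proof of Theorem 2.** For $i\notin J$ we have $\delta>0$, so $\lambda_i>\Lambda$. Together with (5.10), this proves the last statement.

Suppose that equality holds in (3.4). Then $\tau_y<\infty$, and every inequality in (5.10) is an equality. By Section 2.2,

$$f=b(z)+\sum_{i\in I}g_i(\xi_i,z),\qquad E(g_i\mid z)=0 .$$

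For $i\notin J$ we must have $\tau_i=0$, and hence $g_i=0$.

For $i\in J$, equality holds throughout (5.9) for $v=g_i(\cdot,z)$ and almost every $z$. The first equality gives $v(0)=Ev(\xi_i)=0$. By Assertion 2, the second gives $v=c_+u_*$ on the positive half of the interval and $v=c_-u_*$ on the negative half. Since $u_*$ is odd and $v$ has mean zero, $c_+=c_-$. This proves (3.5).

Conversely, for a model (3.5), Assertion 2 gives

$$D_y^{tot}=\sum_{i\in J}Ec_i(z)^2\,Eu_*(\xi_i)^2=C_*\tau_y.\qquad\square$$

**Remark.** In the unit hypercube two other sharp bounds for $D_i^{tot}$ are known [2,3]:

$$\frac1{\pi^2}\int\Big(\frac{\partial f}{\partial x_i}\Big)^2dx\qquad\text{and}\qquad\int\frac{x_i(1-x_i)}2\Big(\frac{\partial f}{\partial x_i}\Big)^2dx .$$

The bound $(24/\pi^2)\tau_i$ is never smaller than the first of them. By contrast, $C_*\tau_i$ is strictly smaller than both for $f=u_*(\xi_i)$, since they are attained only by cosines and by linear functions, respectively. For linear models both are smaller than $C_*\tau_i$. None of the three sharp bounds dominates another.

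## 6. Counterexample

Without property 2° no finite constant exists. Let $0<\varepsilon\le1/16$. Let $x_1$ be uniform on $[-1,1]$ with probability $1-\varepsilon$, and uniform on $[-\varepsilon^{-1/2},\varepsilon^{-1/2}]$ with probability $\varepsilon$. This distribution is symmetric and unimodal, with variance $(2-\varepsilon)/3<1$.

Take the odd function $f(x_1)$ that equals $0$ on $[0,1]$, equals $x_1-1$ on $[1,2]$, and equals $1$ beyond $2$. Then

$$D_1^{tot}\ge\varepsilon(1-2\sqrt\varepsilon)\ge\frac\varepsilon2,\qquad\tau_1\le\frac52\,\varepsilon^{3/2}.$$

Hence $D_1^{tot}/\tau_1\to\infty$ as $\varepsilon\to0$.

## 7. Normally distributed random variables

For a particular distribution, Assertion 1 can give a considerably smaller constant than Assertion 5.

**Assertion 6.** *If $x_1,\dots,x_n$ are independent and the variables in $y$ are normal, then $D_y^{tot}\le\frac32\tau_y$.*

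**Proof.** Here $\rho$ is proportional to $e^{-t^2/2}$. Put $g=W^{-1/5}$ and $u=tg-g'$. Then $u(0)=0$ and $\int_t^\infty u\rho=g(t)\rho(t)$. Moreover,

$$\frac{Wu'}g=\frac35W+\frac{24}{25W}-\frac4{25}\ge2\sqrt{0.576}-0.16>\frac43 .$$

Thus $u'>0$, and (4.1) holds with $\lambda=4/3$. Now (5.9) holds with $\lambda_i=4/3$, and (5.10) gives the result. □

We do not claim that $3/2$ is the best constant.

## 8. Importance criterion $\hat\tau_y$

**Proof of Theorem 3.** Taking the expectation over $x'$, we obtain

$$2\hat\tau_y=E\sum_{i\in I}\Big(\frac{\partial f}{\partial\xi_i}\Big)^2+E\Big(\sum_{i\in I}\xi_i\frac{\partial f}{\partial\xi_i}\Big)^2.\tag{8.1}$$

By [2], $D_i^{tot}\le K\,E(\partial f/\partial\xi_i)^2$, with $K=12/\pi^2$ in the uniform case and $K=1$ in the normal case. Together with (2.2) and (8.1), this gives $D_y^{tot}\le2K\hat\tau_y$.

To prove optimality, we construct models for which the second term in (8.1) tends to zero. Let $I=\{1,\dots,m+1\}$ and

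$$R=\frac1m\sum_{j=2}^{m+1}\xi_j^2,\qquad\eta=\xi_1\,\frac{3-R}2,\qquad f=v(\eta).$$

Take $v(t)=\sin(\pi t/\sqrt{12})$ in the uniform case and $v(t)=t$ in the normal case. In both cases $v'$ is bounded and continuous, and $\mathrm{Var}\,v(\xi_1)=K\,Ev'(\xi_1)^2$. Differentiation gives

$$\sum_{i\in I}\Big(\frac{\partial\eta}{\partial\xi_i}\Big)^2=\frac{(3-R)^2}4+\frac{\xi_1^2R}m,\qquad
\sum_{i\in I}\xi_i\frac{\partial\eta}{\partial\xi_i}=\frac32\,\xi_1(1-R).$$

The variable $R$ is independent of $\xi_1$, and $E(R-1)^2=\mathrm{Var}(\xi_1^2)/m\to0$. So the first sum tends to $1$ in $L_1$, the second tends to $0$ in $L_2$, and $\eta\to\xi_1$ in $L_2$. Therefore

$$D_y^{tot}=D\to\mathrm{Var}\,v(\xi_1),\qquad2\hat\tau_y\to Ev'(\xi_1)^2,$$

and $D_y^{tot}/\hat\tau_y\to2K$. □

## 9. Conclusions

The best constant in the inequality $D_y^{tot}\le C\tau_y$ in the unit hypercube is $C_*=2/\Lambda$, and the extremal models are given by (3.5). The same constant serves for all independent admissible variables, which include those with symmetric log-concave densities. Among these, the uniform distribution is the unique worst case. The constants in (1.1), although not optimal for $\tau_y$, are the best ones for $\hat\tau_y$ when the size of the group is unrestricted.

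Symmetry is used in (5.9). Whether $C_*$ is also valid for every skewed log-concave distribution remains open.

## 10. Practical conclusions

Suppose that the inputs are independent and that $\tau_y$ and $D$ are known.

1) If the variables of the group have symmetric log-concave densities, then $S_y^{tot}\le1.914\,\tau_y/D$. No eigenvalue problem has to be solved for the individual distributions.

2) If they are all normal, then $S_y^{tot}\le1.5\,\tau_y/D$.

## Appendix A. Bounds for $\Lambda$

*Upper bound.* Put $t=\tan\alpha$, $|\alpha|\le\pi/3$, and $g(t)=\cos(3\alpha/2)/\cos\alpha$. Then $g(\pm\sqrt3)=0$ and $g''=-\frac54g/W^2$. With integrals over $[-\sqrt3,\sqrt3]$, Rayleigh's principle gives

$$\Lambda\le\frac{\int g'^2\,dt}{\int g^2W^{-1}\,dt}=\frac{5\pi/12}{3\big(\sqrt3-\log(2+\sqrt3)\big)}<1.052 .$$

*Lower bound.* We use Barta's method of positive supersolutions. Put $w=\sqrt{1+t^2}-1\in[0,1]$ and $g(t)=p(w)$, where

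$$p(w)=1-1.045w+0.0078w^2+0.0542w^3-0.017w^4 .$$

Since $p(1)=0$ and $p'<0$ on $[0,1]$, the function $g$ is positive in $(-\sqrt3,\sqrt3)$ and vanishes at the endpoints. Differentiation gives

$$\begin{aligned}
(1+w)(Wg''+1.045g)&=w(1+w)(2+w)p''+p'+1.045(1+w)p\\
&=-0.000225w-0.224074w^2+0.57999w^3-0.247926w^4-0.221765w^5\\
&\le-w^2q(w),
\end{aligned}$$

where $q(w)=0.224-0.58w+0.24w^2+0.22w^3$.

The polynomial $q$ is convex on $[0,1]$, with $q(0.64)>0.008$ and $|q'(0.64)|<0.003$. Its tangent at $0.64$ is therefore positive on $[0,1]$, and so is $q$. Hence $-g''\ge1.045g/W$. Two integrations by parts now yield

$$\Lambda\int\frac{Gg}W=-\int G''g=-\int Gg''\ge1.045\int\frac{Gg}W ,$$

which completes the proof of (3.3).
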